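\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Es}{\mathbb E_\star}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Local Superlinear Convergence of a Geodesic Dual Newton Method on Singular Analytic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

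\begin{abstract}
The dual Riemannian Newton method converges quadratically at nondegenerate points of a statistical manifold. Overspecified mixtures and neural networks fall outside this theory, because the Fisher information degenerates at the solution and the model need not be a manifold there. We prove that \emph{superlinear convergence survives at every singularity} if the update follows geodesics. The result holds for every $\alpha$-connection and every analytic model that contains the target distribution, has a compact parameter set, and satisfies a moment condition. The method takes unit steps and safeguards the eigenvalues of the dual Hessian near zero. When a geodesic reaches a smaller stratum of the model, the iteration continues there, which happens a bounded number of times. From any initial distribution close to the target, the Kullback--Leibler divergence tends to zero with an order $q>1$. With $N$ observations, $O(\log\log N)$ steps reduce it to $O(1/N)$ with any prescribed probability below one. The same results hold for the geodesic natural gradient method. Examples show that no single $q>1$ serves all models and that Taylor approximations of the geodesic can reduce the rate to linear. Our bounds count geodesic steps and do not include the cost of integrating them.
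\end{abstract}

\begin{IEEEkeywords}
Information geometry; Lipschitz stratification; mixture models; natural gradient; second-order methods; singular statistical models
\end{IEEEkeywords}

\section{Introduction}

Newton's method owes its fast convergence to a nondegenerate solution, both in Euclidean space and on manifolds~\cite{Absil}. On a statistical manifold, the Fisher metric gives the natural gradient~\cite{Amari98}, and the $\alpha$-connections give a family of Hessians and geodesics~\cite{AN}. Zhou, Yano, and Sugiyama~\cite{ZYS} combined these objects in the \emph{dual Riemannian Newton method}, with the aim of treating general probability distributions, mixtures included. They proved local quadratic convergence when the minimizer is a point of the manifold with a positive definite Hessian.

Models with hidden variables often violate this hypothesis. If a mixture has more components than the distribution it is fitted to, or a network has more units than it needs, then the Fisher matrix is singular at the solution~\cite{APO,Watanabe}. The set of distributions can have cusps and intersecting sheets there, and its curvature can be unbounded. No change of parameters removes such a singularity.

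Standard algorithms are slow in this situation. For overspecified Gaussian mixtures, EM and gradient EM can converge sublinearly~\cite{Dwivedi,XFD}. Newton's method typically becomes linear at a singular solution~\cite{Reddien}, and in several singular estimation problems it reaches the statistical accuracy of $N$ observations in $O(\log N)$ steps~\cite{Ho}. Adaptive step sizes give a nearly linear rate under fourth-order growth~\cite{DDJ}, and Wang, Charisopoulos, and Fazel~\cite{WCF} recently obtained local linear convergence of gradient methods for overparameterized Gaussian mixtures. Superlinear rates are known when more structure is available. Examples are an error bound in the parameters~\cite{YF,CD}, a computable near-projection onto low-rank tensors~\cite{LZ}, and an enlarged system of equations built from the ranks at the solution~\cite{LVZ}.

In this paper, we show that a geodesic update restores superlinear convergence with no assumption on the type of the singularity. Geodesic corrections have been used before in least squares~\cite{TMS} and in natural gradient learning~\cite{Song}, and geodesics have been followed to the boundary of a model in order to simplify it~\cite{TQ}. In singular geometry, the geodesic flow has been analyzed at isolated cuspidal points~\cite{GG}, and shortest paths have been studied on general subanalytic sets~\cite{BL}. A Newton step needs a different estimate, because its geodesic need not be a shortest path and only points approximately at the singularity. We are not aware of an earlier estimate of this kind for general singularities.

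Our contributions are as follows. They concern analytic models in the sense of Definition~\ref{def:model}, with the target $p^\star$ in the model.

\begin{enumerate}
\item We prove that a short $\alpha$-geodesic aimed at $p^\star$ ends much closer to $p^\star$ than it started, with no bound on the curvature (Theorem~\ref{thm:geo}). We also prove that the safeguarded dual Newton direction is aimed at $p^\star$ (Proposition~\ref{prop:dir}).

\item We deduce that Algorithm~\ref{alg}, which includes the geodesic natural gradient method, converges locally with an order $q>1$ in the Kullback--Leibler (KL) divergence (Theorem~\ref{thm:pop}). Applied to the likelihood of $N$ observations, it reaches KL divergence $O(1/N)$ in $O(\log\log N)$ steps (Theorem~\ref{thm:sample}). These theorems cover Gaussian location mixtures in any dimension with any number of redundant components.

\item We show by examples that $q$ can be forced arbitrarily close to one, that the Newton equation can be singular arbitrarily close to $p^\star$, and that coordinate retractions of any fixed order can be only linearly convergent (Section~\ref{sec:ex}).
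\end{enumerate}

The proofs rest on a Lipschitz vector field that is tangent to the model and nearly equal to the displacement from $p^\star$. We construct it from the Lipschitz stratifications of Mostowski~\cite{Mostowski} and Parusi\'nski~\cite{Parusinski}. This field nearly solves the Newton equation, and it also gives a quantity that grows at a controlled rate along geodesics.

\section{Preliminaries}

We first define the models and their geometry. Throughout, \emph{subanalytic} means globally subanalytic. This class contains all semialgebraic sets, and the facts about it that we use are listed in the Appendix.

\begin{definition}[Analytic model]\label{def:model}
Let $\Theta\subset\R^d$ be compact and subanalytic, and let $\M=\{p_\theta:\theta\in\Theta\}$ be a set of positive probability densities. Fix a target $p^\star=p_{\theta^\star}\in\M$, with law $P^\star$ and expectation $\Es$, and put
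\[
h_\theta(x)=p_\theta(x)/p^\star(x).
\]
The model is \emph{analytic} if there are an open set $\Omega_0\subset\mathbb C^d$ containing $\Theta$ and a function $B\ge1$ with all moments finite under $P^\star$ such that the following holds. The ratio $h_\theta(x)$ extends to a function that is holomorphic in $\theta\in\Omega_0$, real for real $\theta$, and measurable in $x$, and
\[
|h_\theta(x)|\le B(x)\quad(\theta\in\Omega_0),\qquad
h_\theta(x)\ge 1/B(x)\quad(\theta\in\Theta).
\]
\end{definition}

We assume neither identifiability nor any rank condition. The set $\M$ carries the total variation topology, in which it is compact.

\begin{definition}[Stratification]\label{def:strat}
A \emph{stratum} of dimension $j$ is a set $S\subset\M$ with two properties. Its preimage in $\Theta$ is subanalytic. Each of its points has a neighborhood in $S$ that is the homeomorphic image of an open subset of $\R^j$ under a chart $\xi\mapsto p_{\theta(\xi)}$, where $\theta(\xi)\in\Theta$ is smooth and the Fisher matrix in $\xi$ is positive definite.

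A \emph{stratification} is a finite partition of $\M$ into strata such that, for each stratum $S$, the set $\overline S\setminus S$ lies in strata of dimension less than $\dim S$.
\end{definition}

Corollary~\ref{cor:embed} shows that the charts of a stratum are compatible and that every analytic model has a stratification. We fix any one of them and write $n$ for the largest dimension of its strata.

\begin{example}[Gaussian location mixtures]\label{ex:mix}
Let $p_\theta=\sum_{i=1}^J\pi_i\,\mathcal N(\mu_i,I)$, with weights in the closed simplex and means in a compact box. This model is analytic for every $p^\star\in\M$, with $B(x)=Ce^{C|x|}$. It is stratified by the number of distinct components of positive weight and by the open faces of the box that contain their means. The Fisher matrix of each stratum is positive definite, since Gaussian densities with distinct means and their first derivatives are linearly independent. A stratum is left only when a weight vanishes, two means merge, or a mean reaches a smaller face. Each of these events lowers the dimension.
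\end{example}

Definition~\ref{def:model} also covers positive analytic families on finite sample spaces, such as Boltzmann machines with hidden units and bounded weights. It covers regression with standard Gaussian noise by $\tanh$ networks with bounded inputs and weights as well.

For $p\in\M$ with ratio $h$, we define the \emph{displacement} and the \emph{error} by
\[
y=y_p=h-1,\qquad r(p)=\KL(p^\star\|p)^{1/2}.
\]
For functions $a,b,c$ of $x$, let
\[
\langle a,b\rangle_p=\Es[ab/h],\qquad
\|a\|_p=\langle a,a\rangle_p^{1/2},\qquad
T_p(a,b,c)=\Es[abc/h^2].
\]
We omit the subscript $p$ when the point is clear.

We identify a tangent vector $\sum_i Y^i\partial_i$ of a stratum with the function $Y=\sum_iY^i\partial_ih$. The restriction of $\langle\cdot,\cdot\rangle$ to tangent vectors is then the Fisher metric. A vector field $Z$ becomes a function-valued map, and $\partial_YZ$ denotes its ordinary derivative in the direction $Y$. This derivative need not be tangent. The Christoffel symbols $\mathbb E_p[(\partial_i\partial_j\ell+\frac{1-\alpha}2\partial_i\ell\,\partial_j\ell)\partial_k\ell]$ of the $\alpha$-connection~\cite{AN}, where $\ell=\log p$, give
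\begin{equation}\label{eq:conn}
\langle\nabla^{(\alpha)}_YZ,W\rangle
=\langle\partial_YZ,W\rangle-\tfrac{1+\alpha}2\,T(Y,Z,W)
\qquad(W\in T_pS).
\end{equation}
Along a curve in $S$, differentiation of $1/h$ gives
\begin{equation}\label{eq:deriv}
\tfrac{d}{dt}\|Z\|^2=2\langle\dot Z,Z\rangle-T(\dot y,Z,Z).
\end{equation}
Cauchy's estimates and the moments of $B$ justify all differentiations under $\Es$. In particular, differentiating $\Es h=1$ shows that $y$, $Y$, and $\partial_YZ$ have mean zero under $P^\star$.

We fix $\alpha\in\R$. The letters $C$ and $c$ in estimates denote positive constants that may change from line to line. They may depend on the model, $p^\star$, the stratification, $\alpha$, and the filter defined below. They do not depend on the current point or on the data.

\section{Geodesic dual Newton method}

\subsection{Gradient and dual Hessian}

We minimize
\[
f(p)=-\int\log h\,dQ ,
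\]
where $Q$ is either $P^\star$ or the empirical measure $P_N$ of $N$ independent observations from $P^\star$. In the first case $f(p)=\KL(p^\star\|p)$. In the second, $f$ is the average negative log-likelihood up to a constant. We write $\nu(a)=\int a\,d(Q-P^\star)$.

On a stratum, let $G=\grad f$, and let $H=\mathrm{Hess}^*f$ be the dual Hessian, $HZ=\nabla^{(-\alpha)}_ZG$. By \cite[Propositions III.1 and III.2]{ZYS}, $H$ is self-adjoint and
\begin{equation}\label{eq:hessdef}
\langle HZ,Y\rangle=Y[Df(Z)]-Df(\nabla^{(\alpha)}_YZ).
\end{equation}

\begin{proposition}\label{prop:id}
Let $Y\in T_pS$, and let $Z$ be a vector field on $S$ that is differentiable at $p$. Then
\begin{align}
\langle G,Y\rangle&=\langle y,Y\rangle-\nu(Y/h),\label{eq:grad}\\
\langle HZ-Z,Y\rangle&=\langle y-G,\partial_YZ\rangle-T(y,Y,Z)+\tfrac{1+\alpha}2T(G,Y,Z)
+\nu\Bigl(\frac{YZ}{h^2}-\frac{\partial_YZ}{h}\Bigr).\label{eq:hess}
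\end{align}
\end{proposition}

\begin{proof}
If $\Es a=0$, then $-\Es[a/h]=\langle y,a\rangle$. Since $Df(Y)=-\int Y/h\,dQ$, this proves \eqref{eq:grad}. Differentiating once more and using $h^{-2}=h^{-1}-yh^{-2}$, we obtain
\[
Y[Df(Z)]=\langle y,\partial_YZ\rangle+\langle Y,Z\rangle-T(y,Y,Z)
+\nu\Bigl(\frac{YZ}{h^2}-\frac{\partial_YZ}{h}\Bigr).
\]
By \eqref{eq:conn}, $Df(\nabla^{(\alpha)}_YZ)=\langle G,\partial_YZ\rangle-\frac{1+\alpha}2T(G,Y,Z)$. Substitution into \eqref{eq:hessdef} gives \eqref{eq:hess}.
\end{proof}

\subsection{The algorithm}

Near a singularity, the first term on the right of \eqref{eq:hess} can be large and of either sign. The operator $H$ can therefore be unbounded, indefinite, or singular, and its inversion needs a safeguard.

\begin{definition}[Filter]
A \emph{filter} is a function $\chi:\R\to\R$ such that, for some $K<\infty$,
\[
|\chi(\lambda)|\le K,\qquad|\chi(\lambda)-1|\le K|\lambda-1|\qquad(\lambda\in\R).
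\]
The operator $\chi(H)$ is obtained by applying $\chi$ to the eigenvalues of $H$.
\end{definition}

For any threshold $\sigma\in(0,1)$, the \emph{Newton filter} is $\chi_\sigma(\lambda)=1/\lambda$ for $|\lambda|\ge\sigma$ and $\chi_\sigma(\lambda)=1$ otherwise. The vector $X=-\chi_\sigma(H)G$ solves the dual Newton equation $HX=-G$ whenever $H$ has no eigenvalue in $(-\sigma,\sigma)$. The filter $\chi\equiv1$ gives the natural gradient with unit step size.

\begin{algorithm}
\caption{Geodesic Dual Newton Method}\label{alg}
\begin{algorithmic}[1]
\Require Stratified model $\M$, objective $f$, $\alpha\in\R$, filter $\chi$, initial point $p_0\in\M$
\For{$k=0,1,2,\dots$}
\State On the stratum $S$ containing $p_k$, compute $X=-\chi(\mathrm{Hess}^*f(p_k))\grad f(p_k)$.
\State Let $\gamma:[0,t_+)\to S$ be the maximal $\nabla^{(\alpha)}$-geodesic with $\gamma(0)=p_k$ and $\dot\gamma(0)=X$.
\State If $t_+>1$, set $p_{k+1}=\gamma(1)$ (\emph{complete step}).
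\State If $t_+\le1$, set $p_{k+1}=\lim_{t\uparrow t_+}\gamma(t)$ (\emph{interrupted step}).
\EndFor
\end{algorithmic}
\end{algorithm}

We shall prove that the limit in Line 5 exists near $p^\star$ and lies in a stratum of smaller dimension. In Example~\ref{ex:mix}, an interrupted step removes a component, merges components, or restricts a mean to a face of the box. The metric and the connection do not involve $p^\star$, so the algorithm needs no knowledge of the singularity that it approaches. When the safeguard is inactive and the step is complete, the step is that of \cite[Algorithm 1]{ZYS} with the exponential map as retraction.

\section{Theoretical properties}

\subsection{Reduction to finitely many statistics}

We begin by showing that finitely many statistics control the densities and their first two derivatives, uniformly up to the singular points. The use of finitely generated ideals of analytic functions for this purpose follows Watanabe~\cite{Watanabe}.

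Fix a bounded open set $\Omega$ with $\Theta\subset\Omega$ and $\overline\Omega\subset\Omega_0$. Let $\mathcal A$ be the separable Banach space of continuous functions on $\overline\Omega$ that are holomorphic on $\Omega$, with the supremum norm. Let $\mathcal E_0\subset\mathcal A$ be the complex span of the functions $\theta\mapsto\Es[\varphi h_\theta]$ with $\varphi$ real, bounded, and measurable. Let $\mathcal E$ be its closure.

The map $x\mapsto h_{(\cdot)}(x)$ is Bochner integrable in $\mathcal A$. Its image in $\mathcal A/\mathcal E$ has integral zero over every measurable set, so $h_{(\cdot)}(x)\in\mathcal E$ for almost every $x$. We delete the exceptional null set from the sample space.

Let $\mathcal D$ be the set of functionals
\[
\mathsf Du=b_0\bigl(u(\theta)-u(\theta')\bigr)+\sum_ib_i\,\partial_iu(\theta)+\sum_{i,j}b_{ij}\,\partial_i\partial_ju(\theta),
\]
where $\theta,\theta'\in\Theta$ and the coefficient vector $b$ is real.

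\begin{lemma}\label{lem:finite}
There are bounded real functions $\varphi_1,\dots,\varphi_m$ such that the map $\Lambda a=(\Es[\varphi_ia])_{i=1}^m$ satisfies
\begin{equation}\label{eq:finite}
|\mathsf Du|\le C\|u\|_\infty\,|\Lambda(\mathsf Dh)|\qquad(\mathsf D\in\mathcal D,\ u\in\mathcal E).
\end{equation}
In particular, $|\mathsf Dh(x)|\le CB(x)|\Lambda(\mathsf Dh)|$ for all $x$.
\end{lemma}

\begin{proof}
For $u\in\mathcal A$, the quantity $\tilde u(\omega)=\mathsf Du$ is a holomorphic function of $\omega=(\theta,\theta',b)$. By homogeneity, it suffices to consider the compact set on which $\theta,\theta'\in\Theta$ and $b$ is a real unit vector. Fix a point $\omega_0$ of this set.

\step{Step 1: Choose generators.}
The ring $\mathcal O$ of holomorphic germs at $\omega_0$ is Noetherian and local. Let $\mathfrak m$ be its maximal ideal. The ideal $I$ generated by $\{\tilde u:u\in\mathcal E_0\}$ is generated by finitely many $\tilde u_i$, where $u_i(\theta)=\Es[\varphi_ih_\theta]$.

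For $u\in\mathcal E$, the germ $\tilde u$ is a coefficientwise limit of elements of $I$. The image of $I$ in the finite-dimensional space $\mathcal O/\mathfrak m^l$ is closed. Hence $\tilde u\in\bigcap_l(I+\mathfrak m^l)$, and this intersection equals $I$ by Krull's theorem.

\step{Step 2: Make the bound uniform.}
By Step 1, $\mathcal E$ is the union, over large integers $l$, of the sets
\[
\Bigl\{u\in\mathcal E:\ |\tilde u(\omega)|\le l\sum_i|\tilde u_i(\omega)|\ \text{ whenever }|\omega-\omega_0|\le1/l\Bigr\}.
\]
These sets are closed, convex, and balanced. By Baire's theorem, one of them contains a ball about zero. Thus $|\tilde u|\le C\|u\|_\infty\sum_i|\tilde u_i|$ on a neighborhood of $\omega_0$ that does not depend on $u$.

Cover the compact set by finitely many such neighborhoods and collect their functions $\varphi_i$. Since $\mathsf Du_i=\Es[\varphi_i\mathsf Dh]$, we obtain \eqref{eq:finite}. The last assertion is the case $u=h_{(\cdot)}(x)$.
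\end{proof}

For $\theta\in\Theta$, let $\mathcal J_\theta$ be the real span of $h_\theta-1=h_\theta-h_{\theta^\star}$ and of the first and second derivatives of $h$ at $\theta$. In a chart of a stratum, $\mathcal J_{\theta(\xi)}$ contains $y$, all tangent vectors, and all derivatives $\partial_YZ$.

\begin{corollary}\label{cor:embed}
The following statements hold.
\begin{enumerate}
\item[(i)] For $p=p_\theta$ and $a,a_1,a_2,a_3\in\mathcal J_\theta$,
\[
c|\Lambda a|\le\|a\|\le C|\Lambda a|,\qquad
|T(a_1,a_2,a_3)|\le C\|a_1\|\|a_2\|\|a_3\|.
\]
Moreover, $c\|y\|\le r(p)\le\|y\|\le C$.
\item[(ii)] The map $p\mapsto\Lambda y_p$ is a homeomorphism from $\M$ onto a compact subanalytic set $\Z\subset\R^m$, and it sends $p^\star$ to $0$. It maps each stratum diffeomorphically onto a subanalytic embedded submanifold.
\item[(iii)] Every analytic model has a stratification.
\end{enumerate}
\end{corollary}

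\begin{proof}
Since $\Es h=1$, the Cauchy--Schwarz inequality gives $|\Lambda a|\le C\,\Es|a|\le C\|a\|$. The upper bounds on $\|a\|$ and $T$ follow from $|a|\le CB|\Lambda a|$ and $1/h\le B$. Pinsker's inequality and $-\log h\le1/h-1$ give
\[
\tfrac12(\Es|y|)^2\le r(p)^2\le\Es[1/h]-1=\|y\|^2\le\Es B .
\]
This proves (i).

Lemma~\ref{lem:finite}, applied to $h_\theta-h_{\theta'}$, shows that $p\mapsto\Lambda y_p$ is injective. It is continuous on a compact space, so it is a homeomorphism onto its image. The images of $\M$ and of its strata are images of subanalytic subsets of $\Theta$ under an analytic map. By (i), the composition of a chart with $\Lambda$ is an immersion, hence an embedding. This proves (ii), including the compatibility of charts.

For (iii), choose a subanalytic right inverse $\Z\to\Theta$ of $\theta\mapsto\Lambda(h_\theta-1)$. Stratify $\Z$ so that this map is analytic on each stratum. Its restrictions provide charts, whose Fisher matrices are positive definite by (i).
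\end{proof}

The same lemma controls the sampling error. Define
\[
\zeta_Q=\sup\bigl\{|\nu(h_\vartheta h_{\vartheta'}/h_\theta^2)|:\ \vartheta,\vartheta'\in\overline\Omega,\ \theta\in\Theta\bigr\}.
\]
This number is zero for $Q=P^\star$.

\begin{lemma}\label{lem:noise}
For $\theta\in\Theta$ and $a,b\in\mathcal J_\theta$,
\[
|\nu(a/h_\theta)|\le C\zeta_Q\|a\|,\qquad|\nu(ab/h_\theta^2)|\le C\zeta_Q\|a\|\|b\|.
\]
Moreover, $\mathbb E\,\zeta_{P_N}\le C/\sqrt N$.
\end{lemma}

\begin{proof}
The function $\vartheta\mapsto\nu(h_\vartheta h_{\vartheta'}/h_\theta^2)$ is an integral of elements of $\mathcal E$. It therefore lies in $\mathcal E$, with norm at most $\zeta_Q$. By \eqref{eq:finite} and Corollary~\ref{cor:embed}(i),
\[
|\nu(ah_{\vartheta'}/h_\theta^2)|\le C\zeta_Q\|a\|\qquad(\vartheta'\in\overline\Omega).
\]
The choice $\vartheta'=\theta$ gives the first bound. The function $\vartheta'\mapsto\nu(ah_{\vartheta'}/h_\theta^2)$ also lies in $\mathcal E$, so a second application of \eqref{eq:finite} gives the second bound.

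The functions $h_\vartheta h_{\vartheta'}/h_\theta^2$ have envelope $B^4$. By Cauchy's estimates, they are Lipschitz in the bounded finite-dimensional index $(\vartheta,\vartheta',\theta)$ with constant $CB^6\in L^2(P^\star)$. The maximal inequality for such classes \cite[Example 19.7 and Corollary 19.35]{vdV}, applied to real and imaginary parts, gives the last assertion.
\end{proof}

\subsection{A Lipschitz radial vector field}

If $\Z$ were a cone, the position vector $z$ would be a tangent vector field. In general it is only nearly tangent. The orthogonal projection of $z$ onto the tangent spaces is not a usable substitute, because its derivative can be unbounded. We construct a substitute with a bounded derivative, starting from a standard fact.

\begin{lemma}\label{lem:radial}
For every bounded subanalytic $C^1$ submanifold $A$ of a Euclidean space, there are $C,\delta>0$ such that $\dist(z,T_zA)\le C|z|^{1+\delta}$ on $A$. Here $T_zA$ is regarded as a linear subspace.
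\end{lemma}

\begin{proof}
Let $e(s)$ be the supremum of $\dist(z,T_zA)/|z|$ over $z\in A$ with $0<|z|\le s$, or zero if there is no such point. Suppose that $e(s)$ does not tend to zero with $s$. Curve selection then gives an analytic arc $z(t)\to0$ in $A\setminus\{0\}$ on which the ratio stays above a positive constant. The leading term of this arc shows that $z/|z|-\dot z/|\dot z|\to0$. Since $\dot z\in T_zA$, this is a contradiction. The function $e$ is bounded and subanalytic, so $e(s)\le Cs^\delta$.
\end{proof}

\begin{proposition}\label{prop:V}
There are $\delta\in(0,1]$ and a locally Lipschitz vector field $V$ on each stratum $S$ with the following properties, where $C$ is uniform over $\M$.
\begin{enumerate}
\item[(V1)] $\|V-y\|\le C\|y\|^{1+\delta}$.
\item[(V2)] $\|\partial_YV\|\le C\|Y\|$ wherever $V$ is differentiable.
\item[(V3)] Along every smooth curve in $S$, for almost every $t$ and all $\tau\in\R$,
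\[
\|\tau\dot V+V\|\le C\|\tau\dot y+y\|+C\|y\|^{1+\delta}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We work on $\Z$ and identify each stratum with its image. An embedded submanifold is locally closed, so $\overline S$ and $\overline S\setminus S$ are compact. Apply Theorem~\ref{thm:lip} to all of these sets and to the point $0$. We obtain a filtration
\[
0\in\Z^0\subset\dots\subset\Z^n=\Z
\]
in which every component of $\Z^j\setminus\Z^{j-1}$ lies in one stratum. A vector field compatible with this filtration is therefore tangent to the strata.

For $j\ge1$ and $z\in\Z^j\setminus\Z^{j-1}$, let $\Pi_z$ be the orthogonal projection onto the tangent space of that manifold, and put $d(z)=\dist(z,\Z^{j-1})$.

\step{Step 1: Bound the variation of the tangent spaces.}
Let $e$ be a unit vector in the range of $\Pi_z$. The field on $\Z^{j-1}\cup\{z\}$ that equals $d(z)e$ at $z$ and zero elsewhere is compatible and $1$-Lipschitz. Let $U$ be its compatible $C$-Lipschitz extension to $\Z^j$. For $z'\in\Z^j\setminus\Z^{j-1}$,
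\[
d(z)\,|(I-\Pi_{z'})e|=|(I-\Pi_{z'})(U(z)-U(z'))|\le C|z-z'|.
\]
The two projections have equal rank, so in operator norm
\begin{equation}\label{eq:proj}
|\Pi_z-\Pi_{z'}|=|(I-\Pi_{z'})\Pi_z|\le C|z-z'|/d(z).
\end{equation}

\step{Step 2: Construct the field.}
We construct, by induction on $j$, a compatible subanalytic Lipschitz field $v$ on $\Z^j$ such that
\begin{equation}\label{eq:v}
|v(z)-z|\le C|z|^{1+\delta}
\end{equation}
for some rational $\delta\in(0,1]$. On the finite set $\Z^0$, take $v=0$.

Suppose that $v$ is defined on $\Z^{j-1}$. Extend each coordinate $w_i$ of $w(z)=v(z)-z$ by the formula
\[
\inf_{z'\in\Z^{j-1}}\bigl(w_i(z')+\operatorname{Lip}(w_i)|z-z'|\bigr),
\]
and clip the result to $[-C|z|^{1+\delta},C|z|^{1+\delta}]$. Adding $z$ gives a subanalytic Lipschitz extension $\tilde v$ of $v$ to $\Z^j$ that satisfies \eqref{eq:v} with a larger constant. Define
\[
v(z)=\Pi_z\tilde v(z)\qquad(z\in\Z^j\setminus\Z^{j-1}).
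\]
The extended field is subanalytic and compatible. Since $|v(z)-z|\le|\tilde v(z)-z|+|\Pi_zz-z|$, Lemma~\ref{lem:radial} gives \eqref{eq:v} after decreasing $\delta$.

It remains to prove that $v$ is Lipschitz. Let $U$ be a compatible Lipschitz extension of $v|_{\Z^{j-1}}$ given by Theorem~\ref{thm:lip}. We do not need $U$ to be subanalytic. The difference $F=\tilde v-U$ is Lipschitz and vanishes on $\Z^{j-1}$, so $|F(z)|\le Cd(z)$. The field $v-U$ is zero on $\Z^{j-1}$ and equals $\Pi_zF(z)$ elsewhere. For $z,z'\notin\Z^{j-1}$, \eqref{eq:proj} gives
\[
|\Pi_zF(z)-\Pi_{z'}F(z')|\le|\Pi_z-\Pi_{z'}|\,|F(z)|+|F(z)-F(z')|\le C|z-z'|.
\]
For $z\notin\Z^{j-1}$ and $z'\in\Z^{j-1}$, we have $|\Pi_zF(z)|\le Cd(z)\le C|z-z'|$. This completes the induction.

\step{Step 3: Bound the radial derivative.}
This step is a form of the semismoothness of tame maps~\cite{BDL}. Partition $\Z$ into finitely many subanalytic $C^1$ submanifolds $A$ on which $v$ is $C^1$. Apply Lemma~\ref{lem:radial} to the graph of $v|_A$, and note that $|v(z)|\le C|z|$. After decreasing $\delta$, we find for each $z\in A$ a vector $w_0\in T_zA$ with
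\[
|w_0-z|+|Dv(z)[w_0]-v(z)|\le C|z|^{1+\delta}.
\]
The derivative $Dv$ is bounded by the Lipschitz constant of $v$. Hence, for every $w\in T_zA$,
\begin{equation}\label{eq:semi}
|Dv(z)[w]+v(z)|\le C|w+w_0|+C|z|^{1+\delta}\le C|w+z|+C|z|^{1+\delta}.
\end{equation}

Let $z(t)$ be a smooth curve in $\Z$. For almost every $t$, the function $v\circ z$ is differentiable at $t$, and $t$ is not isolated in the set $\{t':z(t')\in A\}$, where $A$ contains $z(t)$. Indeed, a subset of $\R$ has only countably many isolated points. At such a time, $\dot z\in T_zA$ and $\frac d{dt}v(z(t))=Dv(z)[\dot z]$. Thus \eqref{eq:semi} applies with $w=\tau\dot z$.

\step{Step 4: Return to the model.}
Let $V(p)\in T_pS$ be the vector with $\Lambda V(p)=v(\Lambda y_p)$. Its coefficients in a chart are locally Lipschitz. All the functions in (V1)--(V3) lie in $\mathcal J_{\theta(\xi)}$, and $\Lambda$ commutes with the derivatives involved. By Corollary~\ref{cor:embed}(i), the three properties follow from \eqref{eq:v}, the Lipschitz bound on $v$, and \eqref{eq:semi}, respectively.
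\end{proof}

\subsection{Geodesics aimed at the target}

The next theorem is the main geometric estimate. It says that a geodesic with initial velocity close to $-y$ cannot be deflected much by the curvature of the model until it is very near $p^\star$.

\begin{theorem}\label{thm:geo}
There are $\kappa\in(0,1)$ and $\epsilon_0\in(0,1]$ with the following property. Let $\gamma:[0,t_+)\to S$ be the maximal $\nabla^{(\alpha)}$-geodesic with $\gamma(0)=p$ and $\dot\gamma(0)=X$. Suppose that $\|y_p\|+\|X\|\le R$, where $0<R\le\epsilon_0$.
\begin{enumerate}
\item[(i)] If $t_+\le1$, then $\gamma(t)$ converges as $t\uparrow t_+$ to a point $p'\in\overline S\setminus S$, and $r(p')\le CR$.
\item[(ii)] If $t_+>1$, then
\[
r(\gamma(1))\le CR^{1-\kappa}\bigl(R^{1+\delta}+\|X+y_p\|\bigr)^\kappa .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $y=y_{\gamma(t)}$, and consider times $t<\min\{1,t_+\}$. By \eqref{eq:conn}, the geodesic equation is
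\begin{equation}\label{eq:geo}
\langle\ddot y,W\rangle=\tfrac{1+\alpha}2\,T(\dot y,\dot y,W)\qquad(W\in T_{\gamma(t)}S).
\end{equation}

\step{Step 1: Bound the speed.}
Equations \eqref{eq:deriv} and \eqref{eq:geo} give $\frac d{dt}\|\dot y\|^2=\alpha T(\dot y,\dot y,\dot y)\le C\|\dot y\|^3$. If $\epsilon_0$ is small enough, it follows that $\|\dot y\|\le2R$. By Corollary~\ref{cor:embed}(i),
\begin{equation}\label{eq:speed}
|\Lambda y(t)-\Lambda y(t')|\le CR|t-t'|,\qquad\|y(t)\|\le CR .
\end{equation}
If $t_+\le1$, the curve therefore has a limit $p'\in\overline S$ with $r(p')\le CR$. If $p'$ belonged to $S$, then $(\gamma,\dot\gamma)$ would stay in a compact subset of the tangent bundle of $S$, contrary to maximality. This proves (i).

\step{Step 2: Compare the velocity with the radial field.}
Assume $t_+>1$, and put
\[
\tau=1-t,\qquad E=\tau\dot y+V,\qquad\rho=R^{1+\delta}+\|X+y_p\|\le2R .
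\]
For uniform motion along a ray of a cone that reaches the vertex at time one, $E$ would vanish. The field $E$ is tangent to $S$ and locally Lipschitz in $t$. By (V1), $\|E(0)\|\le C\rho$.

Almost everywhere, $\dot E=\tau\ddot y+\dot V-\dot y$. Since $E$ is tangent, \eqref{eq:deriv} and \eqref{eq:geo} give
\begin{equation}\label{eq:E}
\tfrac d{dt}\|E\|^2=2\langle\dot V-\dot y,E\rangle+(1+\alpha)\tau\,T(\dot y,\dot y,E)-T(\dot y,E,E).
\end{equation}
The normal component of $\ddot y$, which may be very large, does not appear in this identity.

We have $\tau(\dot V-\dot y)=(\tau\dot V+V)-E$ and $\tau\dot y+y=E-(V-y)$. Hence (V3), (V1), and \eqref{eq:speed} give
\[
\tau\|\dot V-\dot y\|\le C\|E\|+CR^{1+\delta}.
\]
The last two terms of \eqref{eq:E} are at most $CR^2\|E\|+CR\|E\|^2$ in absolute value. Since $R,\tau,\delta\le1$, there is a constant $L>0$ such that, almost everywhere,
\[
\tfrac d{dt}\|E\|^2\le\frac{2L}\tau\bigl(\|E\|^2+R^{2+2\delta}\bigr).
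\]
Thus $\tau^{2L}(\|E\|^2+R^{2+2\delta})$ is nonincreasing in $t$, and
\begin{equation}\label{eq:Ebound}
\|E(t)\|\le C\rho\,\tau^{-L}.
\end{equation}

\step{Step 3: Estimate the endpoint.}
The identity $y=E-\tau\dot y-(V-y)$ and \eqref{eq:Ebound} give $\|y(t)\|\le C(\rho\tau^{-L}+R\tau)$. By \eqref{eq:speed}, the curve $\Lambda y$ moves by at most $CR\tau$ during the remaining time. Therefore
\[
r(\gamma(1))\le C(\rho\,\tau^{-L}+R\tau)\qquad(0<\tau\le1).
\]
Set $\kappa=1/(L+1)$ and $\tau=(\rho/2R)^\kappa$. Then $\rho\tau^{-L}=2R\tau$, and (ii) follows.
\end{proof}

\subsection{The search direction}

Although $H$ need not be close to the identity, it acts almost as the identity on $V$. This is enough to determine the search direction.

\begin{proposition}\label{prop:dir}
At every $p\in\M$, the direction $X=-\chi(H)G$ satisfies
\[
\|X+y\|\le C\bigl(\|y\|^{1+\delta}+\zeta_Q\bigr).
\]
\end{proposition}

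\begin{proof}
Put $\rho=\|y\|^{1+\delta}+\zeta_Q$. Since $\|y\|$ is bounded on $\M$, we have $\|V\|\le C\|y\|$ and $\|y\|^2\le C\rho$. By \eqref{eq:grad}, (V1), and Lemma~\ref{lem:noise}, $|\langle G-V,Y\rangle|\le C\rho\|Y\|$ for every tangent vector $Y$. Therefore
\begin{equation}\label{eq:GV}
\|G-V\|\le C\rho,\qquad\|G-y\|\le C\rho .
\end{equation}

Apply \eqref{eq:hess} with $Z=V$ at a point where $V$ is differentiable. The first term is at most $C\rho\|Y\|$ by \eqref{eq:GV} and (V2). The two terms containing $T$ are at most $C(\|y\|+\rho)\|y\|\|Y\|$. The last term is at most $C\zeta_Q\|Y\|$ by Lemma~\ref{lem:noise} and (V2). Consequently,
\begin{equation}\label{eq:HV}
\|HV-V\|\le C\rho .
\end{equation}
By Rademacher's theorem, such points are dense in each stratum. Both sides of \eqref{eq:HV} are continuous on a stratum, so the inequality holds everywhere.

Finally, expansion in an orthonormal eigenbasis of $H$ gives
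\[
\|X+V\|\le\|\chi(H)(G-V)\|+\|(\chi(H)-I)V\|\le K\|G-V\|+K\|HV-V\|\le C\rho .
\]
Together with (V1), this proves the proposition.
\end{proof}

\section{Convergence analysis}

We now establish the convergence results. The initial point must be close to $p^\star$ as a distribution, but its parameter need not be close to $\theta^\star$.

\begin{theorem}[Superlinear convergence at singularities]\label{thm:pop}
Let $\M$ be an analytic model with any target $p^\star\in\M$ as in Definition~\ref{def:model}, and fix a stratification of dimension $n$. Let $\alpha\in\R$, let $\chi$ be a filter, and let $f=\KL(p^\star\|\cdot)$.

There are $q>1$ and $\epsilon>0$ such that, for every $p_0\in\M$ with $f(p_0)\le\epsilon$, Algorithm~\ref{alg} is well defined and at most $n$ of its steps are interrupted. Every complete step satisfies
\[
f(p_{k+1})\le f(p_k)^q,
\]
and $f(p_k)\le4^{-q^{k-n}}$ for all $k\ge n$. The exponent $q$ does not depend on $\chi$.
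\end{theorem}

\begin{proof}
We allow either choice of $Q$ in the first two steps, so that they can be reused. Let $\zeta\ge\zeta_Q$, and put $R_k=r(p_k)+\zeta$.

\step{Step 1: Estimate one iteration.}
For $R_k\le1$, Proposition~\ref{prop:dir} and Corollary~\ref{cor:embed}(i) give
\[
\|X+y\|\le C(R_k^{1+\delta}+\zeta),\qquad\|y\|+\|X\|\le CR_k .
\]
If $R_k=0$, then $X=0$ and the iteration stays at $p^\star$. Otherwise we apply Theorem~\ref{thm:geo} with $R=CR_k$ and use $\zeta\le R_k^{1-\kappa}\zeta^\kappa$. We obtain constants $C_0\ge1$ and $\epsilon_1>0$ such that, whenever $R_k\le\epsilon_1$, the step is well defined and
\begin{align}
R_{k+1}&\le C_0R_k&&\text{for every step},\label{eq:any}\\
R_{k+1}&\le C_0R_k\bigl(R_k^\delta+\zeta/R_k\bigr)^\kappa&&\text{for a complete step}.\label{eq:complete}
\end{align}

Choose $u_0\in(0,1)$ with $2^\kappa C_0u_0^{\kappa/2}\le1$. Decrease $\epsilon_1$ so that $\epsilon_1\le1/2$ and $\epsilon_1^\delta\le u_0$, and set $q=1+\delta\kappa/2$. If $\zeta/R_k\le u_0$, then $u=\max\{R_k^\delta,\zeta/R_k\}$ is at most $u_0$, and \eqref{eq:complete} gives $R_{k+1}\le R_ku^{\kappa/2}$. If $\zeta/R_k>u_0$, we use \eqref{eq:any}. In both cases a complete step satisfies
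\begin{equation}\label{eq:max}
R_{k+1}\le\max\bigl\{R_k^q,\ R_k^{1-\kappa/2}\zeta^{\kappa/2},\ C_0\zeta/u_0\bigr\}.
\end{equation}

\step{Step 2: Account for the interruptions.}
Let $n_k$ be the dimension of the stratum containing $p_k$. A complete step preserves $n_k$ and an interrupted step lowers it, so at most $n$ steps are interrupted. Define
\[
b=C_0^{n+1}\zeta/u_0,\qquad s_k=\max\{C_0^{n_k}R_k,\ b\}.
\]
Suppose that $s_k\le\epsilon_1$. An interrupted step gives $s_{k+1}\le s_k$ by \eqref{eq:any}. By \eqref{eq:max}, a complete step gives
\begin{equation}\label{eq:s}
s_{k+1}\le\max\bigl\{s_k^q,\ s_k^{1-\kappa/2}b^{\kappa/2}\bigr\}\le s_k .
\end{equation}
Hence, if $s_0\le\epsilon_1$, all steps are well defined and $(s_k)$ is nonincreasing.

\step{Step 3: Conclude for the KL objective.}
Take $Q=P^\star$ and $\zeta=0$, and let $\epsilon=(\epsilon_1/C_0^n)^2$. Then $s_0\le\epsilon_1\le1/2$ and $f(p_k)=R_k^2$. Inequality \eqref{eq:max} gives $f(p_{k+1})\le f(p_k)^q$ for complete steps. At least $k-n$ of the first $k$ steps are complete, so \eqref{eq:s} gives $R_k\le s_k\le2^{-q^{k-n}}$. The constants $\delta$ and $\kappa$ were obtained without reference to $\chi$, which proves the last assertion.
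\end{proof}

\begin{remark}
Let $\Theta^\star=\{\theta\in\Theta:p_\theta=p^\star\}$. The \L ojasiewicz inequality for the analytic map $\theta\mapsto\Lambda(h_\theta-1)$ gives $\dist(\theta,\Theta^\star)\le Cr(p_\theta)^c$. Any parameters that represent the iterates therefore approach $\Theta^\star$ at a doubly exponential rate as well.
\end{remark}

\begin{theorem}[Finite samples]\label{thm:sample}
Keep the model, the stratification, $\alpha$, and $\chi$ of Theorem~\ref{thm:pop}. Let $f$ be the average negative log-likelihood of $N$ independent observations from $p^\star$.

There are $C,\epsilon>0$ such that, for every $\eta\in(0,1)$ and $N\ge C/\eta^2$, the following holds with probability at least $1-\eta$. For every $p_0\in\M$ with $\KL(p^\star\|p_0)\le\epsilon$, Algorithm~\ref{alg} is well defined and
\[
\KL(p^\star\|p_k)\le\frac C{\eta^2N}\qquad\text{for all }k\ge C\log\log N .
\]
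\end{theorem}

\begin{proof}
By Lemma~\ref{lem:noise} and Markov's inequality, there is $C_1\ge1$ such that $\zeta_{P_N}\le\zeta:=C_1/(\eta\sqrt N)$ with probability at least $1-\eta$. We work on this event and use Steps 1 and 2 of the preceding proof. If $\epsilon$ is small and $\eta^2N$ is large, then $s_0\le\epsilon_1$. It follows that
\[
N^{-1/2}\le b\le s_{k+1}\le s_k\le1/2\qquad(k\ge0).
\]

By \eqref{eq:s}, every complete step satisfies at least one of the inequalities
\[
\log\frac1{s_{k+1}}\ge q\log\frac1{s_k},\qquad
\log\frac{s_{k+1}}b\le\Bigl(1-\frac\kappa2\Bigr)\log\frac{s_k}b .
\]
The sequence $\log(1/s_k)$ is nondecreasing and lies between $\log2$ and $\log N$. The first inequality therefore holds at most $C\log\log N$ times. The sequence $\log(s_k/b)$ is nonincreasing and at most $\log N$. It is therefore at most one after the second inequality has held $C\log\log N$ times.

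At most $n$ steps are interrupted. After enlarging $C$, we conclude that $r(p_k)\le s_k\le3b$ for all $k\ge C\log\log N$. Squaring proves the theorem.
\end{proof}

The event in Theorem~\ref{thm:sample} does not depend on $p_0$, so the initial point may be computed from the same data. Each step reads the data once, at $p_k$, because the geodesic equation depends only on the model.

\section{Examples}\label{sec:ex}

The examples use the model $p_\theta=\mathcal N(\mu(\theta),I)$ with an analytic mean and $\mu(\theta^\star)=0$. Its KL objective is $f=|\mu|^2/2$, and its Fisher metric is $|d\mu|^2$. Since odd Gaussian moments vanish, every $\alpha$-connection is the Levi-Civita connection. For $\chi\equiv1$, Theorem~\ref{thm:pop} thus gives local superlinear convergence of a geodesic Gauss--Newton method for analytic least-squares problems with zero residual, without a rank condition or an error bound.

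\subsection{Example 1: Taylor approximations of the geodesic}

\begin{proposition}\label{prop:taylor}
Let $\mu(\theta)=\theta^3$ on $[-1,1]$. Replace the geodesic in the Newton step by its Taylor polynomial of degree $j\ge1$ in the coordinate $\theta$. Then, for $\theta_k\ne0$,
\[
\theta_{k+1}=\theta_k\prod_{i=1}^j\Bigl(1-\frac1{3i}\Bigr).
\]
In particular, the convergence is exactly linear for every $j$.
\end{proposition}

\begin{proof}
The coordinate $\mu$ is affine, $H=I$, and $X=-\mu\,\partial_\mu$. The geodesic is therefore $\theta(t)=\theta_k(1-t)^{1/3}$. Its Taylor polynomial at $t=1$ is evaluated by the identity $\sum_{i=0}^j(-1)^i\binom ai=\prod_{i=1}^j(1-a/i)$ with $a=1/3$.
\end{proof}

The case $j=2$ is the coordinate-based method of \cite[Algorithm 2]{ZYS}, which contracts by the factor $5/9$. The exact geodesic reaches the solution in one step.

\subsection{Example 2: A bent horn}

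Fix an integer $\beta\ge4$. For $(s,\phi)\in[0,\frac12]\times[0,4\pi]$, put
\[
a=s^\beta\cos\phi,\qquad b=s^\beta\sin\phi,\qquad u=\frac{s+a}{\sqrt2},\qquad
\mu=\Bigl(\sin u,\ 1-\cos u,\ \frac{s-a}{\sqrt2},\ b\Bigr).
\]
The strata are $\{s=0\}=\{p^\star\}$, $\{0<s<\frac12\}$, and $\{s=\frac12\}$.

\begin{proposition}\label{prop:horn}
For this model and the KL objective, the following statements hold.
\begin{enumerate}
\item[(i)] The dual Hessian is singular at points arbitrarily close to $p^\star$.
\item[(ii)] For $\chi\equiv1$ and for every $\chi_\sigma$, there are initial points $p_0\ne p^\star$ arbitrarily close to $p^\star$ whose first step is complete and satisfies $f(p_1)\ge c\,f(p_0)^{1+2/\beta}$.
\end{enumerate}
Consequently, the exponent in Theorem~\ref{thm:pop} satisfies $q\le1+2/\beta$.
\end{proposition}

\begin{proof}
We have $|d\mu|^2=ds^2+da^2+db^2$. The main stratum is thus isometric to the surface of revolution $\{(s,a,b)\}\subset\R^3$, and $f$ is the restriction of
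\[
F=\tfrac12(s^2+a^2+b^2)-\psi(u),\qquad\psi(u)=\tfrac12u^2-1+\cos u=\tfrac1{24}u^4+O(u^6).
\]
Let $w=(1+\beta^2s^{2\beta-2})^{1/2}$. We use the unit normal $\mathbf n=(-\beta s^{\beta-1},\cos\phi,\sin\phi)/w$ and the orthonormal frame along $\partial_s$ and $\partial_\phi$. The second fundamental form and the normal derivative of $F$ are
\[
\mathrm{II}=\operatorname{diag}\Bigl(\frac{\beta(\beta-1)s^{\beta-2}}{w^3},\,-\frac1{ws^\beta}\Bigr),\qquad
\partial_{\mathbf n}F=\frac{(1-\beta)s^\beta}w-\frac{\psi'(u)(\cos\phi-\beta s^{\beta-1})}{\sqrt2\,w}.
\]
The Hessian of $f$ is the restriction of $D^2F$ plus $(\partial_{\mathbf n}F)\,\mathrm{II}$. Hence
\begin{gather*}
G_1=s+O(s^3),\qquad G_2=\tfrac1{24}s^3\sin\phi+O(s^5),\\
H_{11}=1+O(s^2),\qquad H_{12}=\tfrac18s^2\sin\phi+O(s^4),\\
H_{22}=\beta+O(s^2)+\tfrac1{24}\bigl(1+O(s^2)\bigr)s^{3-\beta}\cos\phi .
\end{gather*}
For small $s$, the determinant of $H$ is positive at $\phi=0$ and negative at $\phi=\pi$. This proves (i).

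For (ii), start at $\phi=\pi/2$ with $s=s_0$ small. The eigenvalues of $H$ are close to $1$ and $\beta$, so the safeguard is inactive. The angular component $X_2$ is $-s_0^3/24+O(s_0^5)$ for the natural gradient and $s_0^3/(12\beta)+O(s_0^5)$ for the Newton direction. In both cases $\|X\|\le2s_0$.

The speed and the angular momentum $\langle\dot\gamma,\partial_\phi\rangle$ are constant along a geodesic of a surface of revolution. Therefore
\[
2s_0\,s(t)^\beta\ge|\langle\dot\gamma,\partial_\phi\rangle|=s_0^\beta|X_2|\ge c\,s_0^{\beta+3}.
\]
Thus $c\,s_0^{1+2/\beta}\le s(t)\le3s_0$ up to time one, and the step is complete. Since $f$ is comparable to $s^2$ near $p^\star$, (ii) follows.
\end{proof}

\section{Discussion}

At a regular solution, the choice of retraction does not affect quadratic convergence, and the choice of $\alpha$ can raise the order to three~\cite{ZYS}. At a singular solution, the retraction decides whether the convergence is superlinear at all. Every $\alpha$ gives a superlinear rate with exact geodesics, whereas no fixed Taylor order does so in Proposition~\ref{prop:taylor}. The value of $\alpha$ enters our proofs only through the tensor $T$, which stays bounded in the Fisher norm by Corollary~\ref{cor:embed}. The Hessian can even be omitted, since the theorems include $\chi\equiv1$.

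Proposition~\ref{prop:horn} explains why the order can be less than two. A small transverse velocity is amplified as the model narrows, and it eventually turns the geodesic back. Inequality~\eqref{eq:Ebound} shows that this amplification is at most a power of the inverse remaining time. It plays the role that conservation of angular momentum plays on a surface of revolution, but it requires no symmetry.

The results have several limitations. They are local and assume that the model contains the target. The constants depend on the model and the target, and the proof does not compute them. Theorem~\ref{thm:sample} gives the parametric rate in KL divergence, but it does not assert convergence to the maximum likelihood estimate. Finally, a geodesic may be expensive to integrate near a singularity. Our bounds improve on the linear rates discussed in the Introduction in the number of evaluations of the objective's derivatives, and we do not claim an improvement in total arithmetic cost.

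\section{Conclusion}

We have extended the local theory of the dual Riemannian Newton method from statistical manifolds to singular analytic models that contain the target. With geodesic updates, a spectral safeguard, and continuation on smaller strata, the method converges superlinearly at every singularity and for every $\alpha$-connection. On $N$ observations, it attains KL divergence of order $1/N$ in $O(\log\log N)$ steps. The best order for particular models, such as overspecified Gaussian mixtures, and the cost of integrating their geodesics remain open.

\section{Appendix}

We collect the results from subanalytic geometry used above. Globally subanalytic sets form a polynomially bounded o-minimal structure, and the following facts can be found in~\cite{DM}.

\begin{enumerate}
\item The class is closed under Boolean operations, products, and projections. It contains the graph of an analytic map restricted to a compact subanalytic subset of its domain. Closures, tangent spaces, rational powers, and infima or suprema over subanalytic families are therefore subanalytic.
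\item A subanalytic surjection has a subanalytic right inverse.
\item The domain of a subanalytic map has a finite partition into subanalytic embedded analytic submanifolds on which the map is analytic. If the domain is compact, the frontier of each piece can be required to lie in pieces of smaller dimension.
\item If $z\in\overline A\setminus A$ for a subanalytic set $A$, there is an analytic arc $z(t)$ with $z(0)=z$ and $z(t)\in A$ for small $t>0$ (curve selection).
\item A subanalytic function of $s>0$ that tends to zero with $s$ is $O(s^\delta)$ for some $\delta>0$.
\end{enumerate}

A vector field on a subset of a filtered set $\Z^0\subset\dots\subset\Z^n$ is \emph{compatible} if it is tangent to $\Z^j\setminus\Z^{j-1}$ at each point of that manifold where it is defined. In particular, it vanishes on $\Z^0$. The next statement combines the existence of Lipschitz stratifications with their extension property. It is due to Mostowski~\cite{Mostowski} for complex analytic sets and to Parusi\'nski~\cite{Parusinski} for subanalytic sets; see also~\cite{NV}.

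\begin{theorem}[\cite{Mostowski,Parusinski}]\label{thm:lip}
Let $\Z\subset\R^m$ be a compact subanalytic set of dimension $n$, let $z_0\in\Z$, and let $A_1,\dots,A_l$ be compact subanalytic subsets of $\Z$. There are compact subanalytic sets $\Z^0\subset\dots\subset\Z^n=\Z$ and a constant $C$ with the following properties, where $\Z^{-1}=\emptyset$.
\begin{enumerate}
\item[(i)] Each $\Z^j\setminus\Z^{j-1}$ is empty or a smooth submanifold of dimension $j$, and $z_0\in\Z^0$. Each $A_i$ is a union of connected components of these manifolds.
\item[(ii)] If $j\ge1$ and $W$ is compact with $\Z^{j-1}\subset W\subset\Z^j$, then every compatible $L$-Lipschitz vector field on $W$ extends to a compatible $CL$-Lipschitz vector field on $\Z^j$.
\end{enumerate}
\end{theorem}

This filtration is used only in the proof of Proposition~\ref{prop:V}. Algorithm~\ref{alg} does not need it.

\end{document}
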